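# How Many Models, How Many Folds? Sharp Worst-Case Limits for Cross-Validated Averaging of Concave Quasi-Likelihood Models under Fourth Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the averaging of $M$ quasi-likelihood predictions with weights chosen by $K$-fold cross-validation. Zhang and Liu (2023) proved asymptotic optimality when the smallest limiting risk $\xi_n$ dominates $n^{-1/2}M$. We consider models of bounded dimension with compact convex parameter sets, concave log-likelihoods with nondegenerate curvature, and finite fourth moments. For these models we prove a finite-sample oracle inequality for every $K$. It shows that the risk of the refitted prediction is asymptotically no larger than that of the best fixed weights whenever $\xi_n$ dominates
$$n^{-1/2}M^{1/8}+K^{-2}\min(1,M/n).$$
The condition is also necessary in the worst case over such model sets, for every data distribution with atomless predictors and a finite fourth moment of the response. Thus, when $\xi_n$ is bounded away from zero, the exact worst-case range in this class is $M=o(n)$ for fixed $K$ and $M=o(n^4)$ for $K\to\infty$. We also give a version for nonconcave likelihoods, which assumes uniformly consistent estimators.

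Keywords: Asymptotic optimality, Cross-validation, Heavy tails, Model averaging, Number of folds.

JEL Classification: C51, C52, C53

## 1 Introduction

A researcher who wants to predict an economic outcome can usually write down many plausible models. Model averaging combines their predictions, and cross-validation is a convenient way to choose the weights. Two practical questions follow. How long may the list of models be, and how many folds are needed? Both are delicate for economic data, because subsets of predictors quickly produce more models than observations, while variables such as income and firm size may have only a few moments.

Zhang and Liu (2023), henceforth ZL, developed this method in a quasi-likelihood framework. Let $R(\mathbf w)$ be the prediction risk at a fixed weight vector, and let $\widehat{\mathbf w}$ be the cross-validation weights. Their main theorem states that
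$$R(\widehat{\mathbf w})\big/\inf_{\mathbf w}R(\mathbf w)\to1\quad\text{in probability}.\tag{1.1}$$
It assumes that all $M$ estimators converge uniformly to pseudo-true values and that $n^{-1/2}M=o(\xi_n)$, where $\xi_n$ is the smallest risk at those values. The number of models must therefore be $o(n^{1/2})$, and the number of folds plays no role.

In this paper, we find the exact worst-case growth condition for concave quasi-likelihoods of bounded dimension with compact convex parameter sets, under fourth-moment and curvature conditions. The class includes linear, probit and logit models. Put
$$\rho_n=\frac{M^{1/8}}{n^{1/2}},\qquad \kappa_n=\frac{\min(1,M/n)}{K^2}.\tag{1.2}$$

We obtain three results. First, the actual risk of the final prediction is at most $\{1+o(1)\}\inf_{\mathbf w}R(\mathbf w)$ if $\rho_n+\kappa_n=o(\xi_n)$. Uniform consistency of the estimators is not assumed. For fixed $K$, the same condition gives (1.1).

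Second, when this condition fails, both conclusions fail for some model set in the class. This holds under any fixed distribution with atomless predictors and a finite fourth moment of the response.

Third, concavity can be exchanged for the uniform consistency and integrability assumptions of ZL. With fourth moments, (1.1) then holds under $\rho_n+M/n=o(\xi_n)$ for fixed $K$, and under $n^{-1/2}M^{1/2}=o(\xi_n)$ for every $K$.

We now turn to earlier work. Asymptotic optimality of least squares averaging goes back to Hansen (2007) and, for cross-validation weights, to Hansen and Racine (2012). Yu et al. (2025) treat general losses and a diverging number of models. Wan et al. (2025) allow exponentially many high-dimensional models, using sub-Gaussian predictors and errors and uniform bounds on the estimation errors. Yu et al. (2026) obtain finite-sample bounds for averages of Lasso estimators under Bernstein-type moment conditions. Closest to our moment assumptions is Peng (2025), who studies Mallows averaging with a fixed design and errors with four moments. His worst-case remainders are $(M/n)^{1/2}$ with leading constant one and $M^2/n$ with leading constant $1+o(1)$. Our results do not replace those for light tails or growing dimension. To our knowledge, however, neither the threshold (1.2) nor the gap between fixed and diverging $K$ has appeared in this literature.

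The problem is also related to convex aggregation. For bounded responses and bounded predictions that are fixed in advance, Tsybakov (2003) found the optimal rate and Lecué (2013) showed that least squares attains it. Van der Vaart et al. (2006) give cross-validation oracle inequalities for the training-sample fits, and Lecué and Mitchell (2012) use a stability condition to pass to a refitted estimator.

Our proofs borrow three ideas. The first is that lower bounds on empirical squares need much weaker tail conditions than upper bounds (Mendelson, 2015; Oliveira, 2016). The second is that strong convexity makes an estimator stable (Bousquet and Elisseeff, 2002). The third is that rare large coordinates can defeat $\ell_1$ methods, as Lecué and Mendelson (2017) showed for basis pursuit.

Sections 2 and 3 describe the prediction and the weights. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

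## 2 Prediction procedure

Let $Z_i=(Y_i,\mathbf X_i)$, $i=1,\dots,n+1$, be independent draws from a fixed distribution $P$ with $\mathrm EY^2<\infty$. The first $n$ are observed. Write $\mu(\mathbf x)=\mathrm E(Y|\mathbf X=\mathbf x)$ and $\varepsilon=Y-\mu(\mathbf X)$. We use $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_q$ for the $L_q(P)$ norm.

Candidate model $m$ is a possibly misspecified conditional density $f_m(y|\mathbf x,\boldsymbol\theta)$, $\boldsymbol\theta\in\Theta_m$, with mean $\mu_m(\mathbf x,\boldsymbol\theta)$. The list of models may change with $n$. A set $\Theta_m$ may be a single point, which corresponds to a prediction specified in advance. Let $\widehat{\boldsymbol\theta}_m$ maximize the sample log quasi-likelihood over $\Theta_m$, and let $\boldsymbol\theta_m^*$ be its population counterpart. For $\mathbf w$ in $\mathcal W=\{\mathbf w\in[0,1]^M:\sum_mw_m=1\}$, the averaging prediction is
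$$\widehat Y_{n+1}(\mathbf w)=\sum_{m=1}^Mw_m\mu_m(\mathbf X_{n+1},\widehat{\boldsymbol\theta}_m).$$
Its out-of-sample loss, risk and limiting risk are
$$L(\mathbf w)=\Big\|\sum_mw_m\mu_m(\cdot,\widehat{\boldsymbol\theta}_m)-\mu\Big\|_2^2,\qquad R(\mathbf w)=\mathrm EL(\mathbf w),$$
$$R^*(\mathbf w)=\Big\|\sum_mw_m\mu_m(\cdot,\boldsymbol\theta^*_m)-\mu\Big\|_2^2.$$
We set $\xi_n=\inf_{\mathcal W}R^*$.

**Example 1.** Model $m$ is a Gaussian linear regression on a vector $\mathbf X_{(m)}$ of functions of $\mathbf X$. The variance does not affect the prediction and is set to one, so $\widehat{\boldsymbol\theta}_m$ is the least squares estimator over $\Theta_m$.

**Example 2.** The response is binary, and model $m$ is a probit or logit regression on $\mathbf X_{(m)}$.

## 3 K-fold cross-validation

We use the procedure of ZL without modification. As there, $2\le K\le n$ and $K$ divides $n$. Both $K$ and $M$ may depend on $n$.

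Step 1: Split $\{1,\dots,n\}$ into nonrandom folds $I_1,\dots,I_K$ of equal size.

Step 2: For each $m$ and $k$, compute the estimator $\widehat{\boldsymbol\theta}_m^{[-k]}$ from the observations outside $I_k$.

Step 3: Let $\widehat{\mathbf w}$ be any measurable minimizer over $\mathcal W$ of
$$CV_K(\mathbf w)=\frac1n\sum_{k=1}^K\sum_{i\in I_k}\Big\{Y_i-\sum_mw_m\mu_m(\mathbf X_i,\widehat{\boldsymbol\theta}_m^{[-k]})\Big\}^2.$$

Step 4: Predict by $\widehat Y_{n+1}(\widehat{\mathbf w})$, which uses the full-sample estimators.

The actual risk of this prediction is
$$\mathcal R_n=\mathrm E\{\widehat Y_{n+1}(\widehat{\mathbf w})-\mu(\mathbf X_{n+1})\}^2=\mathrm EL(\widehat{\mathbf w}).$$
It accounts for the dependence between the weights and the estimators. The quantity $R(\widehat{\mathbf w})$ in (1.1) does not, since the expectation is taken before the weights are inserted. We study both.

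## 4 Theoretical properties

In the following assumptions, $B\ge1$ is a constant. The inequalities are required for all $m$, all $z=(y,\mathbf x)$ and all $\boldsymbol\theta,\boldsymbol\theta'\in\Theta_m$.

**Assumption 1.** *Each $\Theta_m$ is a compact convex subset of $\mathbb R^{p_m}$, with $p_m\le B$ and diameter at most $B$. There are functions $V_m$ with $\|V_m\|_4\le B$ such that*
$$|y-\mu_m(\mathbf x,\boldsymbol\theta)|\le V_m(z),\qquad|\mu_m(\mathbf x,\boldsymbol\theta)-\mu_m(\mathbf x,\boldsymbol\theta')|\le V_m(z)\|\boldsymbol\theta-\boldsymbol\theta'\|.$$

Assumption 1 concerns one model at a time. It does not require a bounded moment of $\max_mV_m$, and it does not restrict the correlations among the predictions.

**Assumption 2.** *The negative score $\boldsymbol\psi_m(z,\boldsymbol\theta)=-\partial\log f_m(y|\mathbf x,\boldsymbol\theta)/\partial\boldsymbol\theta$ exists and satisfies the following conditions.*

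*(i) There are functions $S_m$ with $\|S_m\|_2\le B$ such that*
$$\|\boldsymbol\psi_m(z,\boldsymbol\theta)\|\le S_m(z),\qquad\|\boldsymbol\psi_m(z,\boldsymbol\theta)-\boldsymbol\psi_m(z,\boldsymbol\theta')\|\le S_m(z)\|\boldsymbol\theta-\boldsymbol\theta'\|.$$

*(ii) There are positive semidefinite matrices $\boldsymbol\Omega_m(z)$ with $\|\boldsymbol\Omega_m(z)\|\le B$ and $\lambda_{\min}\{\mathrm E\boldsymbol\Omega_m(Z)\}\ge1/B$ such that*
$$\{\boldsymbol\psi_m(z,\boldsymbol\theta)-\boldsymbol\psi_m(z,\boldsymbol\theta')\}^\top(\boldsymbol\theta-\boldsymbol\theta')\ge(\boldsymbol\theta-\boldsymbol\theta')^\top\boldsymbol\Omega_m(z)(\boldsymbol\theta-\boldsymbol\theta').$$

Part (ii) says that the log quasi-likelihood is concave and has some curvature on average. Appendix A verifies both assumptions in Examples 1 and 2 when the parameter sets are uniformly bounded, the variables have bounded fourth moments, and each model has a well-conditioned design.

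Our first theorem is an oracle inequality for the actual risk.

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C$, depending only on $B$, such that for all $n$, $M$ and $K$,*
$$\mathcal R_n\le\inf_{\mathbf w\in\mathcal W}R(\mathbf w)+C\big\{\rho_n+\kappa_n+(\xi_n\kappa_n)^{1/2}\big\}.\tag{4.1}$$

**Corollary 1.** *Let Assumptions 1 and 2 hold with $B$ independent of $n$.*

*(i) If $\rho_n+\kappa_n=o(\xi_n)$, then $\limsup\mathcal R_n/\inf_{\mathcal W}R\le1$.*

*(ii) If $\rho_n+M/n=o(\xi_n)$, then $\mathcal R_n/\inf_{\mathcal W}R\to1$. Moreover, (1.1) holds and $L(\widehat{\mathbf w})/\inf_{\mathcal W}L\to1$ in probability.*

*(iii) Suppose that $\mathcal D=\{m:\mu_m(\cdot,\boldsymbol\theta_m^*)=\mu\}$ is not empty, and let $\xi_n'$ be the minimum of $R^*$ over weights that vanish on $\mathcal D$. If $\rho_n+M/n=o(\xi_n')$, then $\sum_{m\in\mathcal D}\widehat w_m\to1$ in probability.*

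Since $\xi_n\le B^2$, the conditions in (i) and (ii) coincide for fixed $K$. Within our class, part (iii) relaxes the growth condition in Theorem 2 of ZL.

The second theorem shows that the condition in (i) cannot be weakened.

**Theorem 2.** *Suppose that the distribution of $\mathbf X$ is atomless and $\mathrm EY^4<\infty$. There are constants $B$ and $c>0$, depending only on $P$, with the following property. Given any sequences $M\ge2$, $K$ and $\xi_n\in(0,1]$, for all large $n$ there are $M$ Gaussian regression models that satisfy Assumptions 1 and 2 and have $\inf_{\mathcal W}R^*=\xi_n$, such that for every choice of the minimizer $\widehat{\mathbf w}$,*
$$\frac{\mathcal R_n}{\inf_{\mathcal W}R}\ge1+c\min\Big(1,\frac{\rho_n+\kappa_n}{\xi_n}\Big).\tag{4.2}$$
*The ratio $R(\widehat{\mathbf w})/\inf_{\mathcal W}R$ obeys the same lower bound with probability at least $1/4$.*

The table compares the growth conditions. Its last two rows are necessary and sufficient for $\limsup\mathcal R_n/\inf_{\mathcal W}R\le1$ to hold for all model sets in our class.

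| | $\xi_n$ must dominate | Range of $M$ if $\liminf\xi_n>0$ |
|---|---|---|
| ZL, sufficient for (1.1) | $n^{-1/2}M$ | $o(n^{1/2})$ |
| Fixed $K$ | $n^{-1/2}M^{1/8}+M/n$ | $o(n)$ |
| $K\to\infty$ | $n^{-1/2}M^{1/8}+K^{-2}\min(1,M/n)$ | $o(n^4)$ |

The ratio $\kappa_n/\rho_n$ is largest at $M=n$, where it equals $n^{3/8}/K^2$. Hence $K\ge n^{3/16}$ folds give the same threshold as leave-one-out cross-validation for every $M$, and no smaller order does.

Informally, the two terms have different causes. The term $\rho_n$ comes from the choice of weights. A model with a very large prediction at one validation point can repair the fit there with a very small weight, and enough such models can hide a real error. The term $\kappa_n$ comes from refitting. Among $M$ models, one observation can move some estimator by as much as $\min(1,M/n)^{1/2}$. Its influence is larger in a training sample than in the full sample by a fraction of order $1/K$, so the validated prediction differs from the one that is used.

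Theorem 2 is a worst-case statement. Its proof uses prespecified predictions for $\rho_n$, and a sign-restricted coefficient with pseudo-true value on the boundary for $\kappa_n$. We do not claim sharpness within smaller classes, such as unrestricted linear regressions.

We next remove concavity. The estimators may now be arbitrary, and $\boldsymbol\theta_m^*$ denotes their limits.

**Assumption 3.** *For some $\delta_n\to0$, both $\max_m\|\widehat{\boldsymbol\theta}_m-\boldsymbol\theta_m^*\|$ and $\max_{m,k}\|\widehat{\boldsymbol\theta}_m^{[-k]}-\boldsymbol\theta_m^*\|$ are $O_p(\delta_n)$. In addition, $\xi_n^{-1}\sup_{\mathcal W}|N_n(\mathbf w)|$ is uniformly integrable, where*
$$N_n(\mathbf w)=\{\widehat Y_{n+1}(\mathbf w)-\mu(\mathbf X_{n+1})\}^2-\Big\{\sum_mw_m\mu_m(\mathbf X_{n+1},\boldsymbol\theta_m^*)-\mu(\mathbf X_{n+1})\Big\}^2.$$

With $\delta_n=(M/n)^{1/2}$, these are Assumptions 1 and 3 of ZL in the form in which their proof uses them.

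**Theorem 3.** *Let Assumption 3 hold, and let Assumption 1 hold with $\Theta_m$ replaced by a ball of fixed positive radius around $\boldsymbol\theta_m^*$. If*
$$\rho_n+\delta_n^2+\delta_n(K/n)^{1/2}=o(\xi_n),$$
*then (1.1) holds.*

At the rate $\delta_n=(M/n)^{1/2}$, this condition is $\rho_n+M/n=o(\xi_n)$ for fixed $K$. For every $K$, it follows from $n^{-1/2}M^{1/2}=o(\xi_n)$.

Theorem 3 asks for more moments than ZL. Their assumptions bound the fourth moments of $\mu_m(\cdot,\boldsymbol\theta_m^*)-\mu$, but only the second moments of $\varepsilon$ and of the gradients. The extra moments can be avoided when $\xi_n$ is bounded away from zero.

**Proposition 1.** *Let Assumption 3 hold. Suppose that $\max_m\|\mu_m(\cdot,\boldsymbol\theta_m^*)-\mu\|_4=O(1)$. Suppose also that, on a ball of fixed positive radius around $\boldsymbol\theta_m^*$, the function $\mu_m(\mathbf x,\cdot)$ has Lipschitz constant $D_m(\mathbf x)$ with $\max_m\|D_m\|_2=O(1)$. If $\liminf\xi_n>0$ and $M=o(n)$, then (1.1) holds.*

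## 5 Conclusion

For concave quasi-likelihood models satisfying Assumptions 1 and 2, cross-validated averaging is guaranteed to do asymptotically as well as the best fixed weights exactly when $\xi_n$ dominates $n^{-1/2}M^{1/8}+K^{-2}\min(1,M/n)$. When $\xi_n$ is bounded away from zero, letting the number of folds diverge, however slowly, enlarges the admissible number of models from $o(n)$ to $o(n^4)$. The exact thresholds for unrestricted least squares with diverging $K$, and for models of growing dimension, are not settled here.

## Appendix

Throughout, $P_n$, $P_k$ and $P_{-k}$ are the empirical distributions of the full sample, of fold $k$ and of its complement. We write $Qg=\int g\,dQ$. The constant $C$ may change from line to line.

### A Verification of Assumptions 1 and 2 in Examples 1 and 2

Suppose that the $\Theta_m$ are compact, convex, of bounded dimension and contained in balls of fixed radius around the origin. Suppose also that $\mathrm EY^4<\infty$, that $\mathrm E\|\mathbf X_{(m)}\|^4$ is bounded, and that $\lambda_{\min}(\mathrm E\mathbf X_{(m)}\mathbf X_{(m)}^\top)$ is bounded away from zero.

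In both examples, $-\log f_m=\varphi(y,\mathbf x_{(m)}^\top\boldsymbol\theta)$. The derivatives of $\varphi$ in its second argument satisfy $|\varphi'(y,u)|\le1+|y|+|u|$ and $0<\varphi''\le1$, and $\varphi''$ is bounded away from zero for bounded $u$. The mean is a 1-Lipschitz function of $u$. We may therefore take
$$V_m=C(1+|y|+\|\mathbf x_{(m)}\|),\qquad S_m=V_m^2,\qquad\boldsymbol\Omega_m=c_r\mathbf x_{(m)}\mathbf x_{(m)}^\top1(\|\mathbf x_{(m)}\|\le r),$$
for a suitable $c_r>0$. The eigenvalue condition holds for a large fixed $r$, because $\mathrm E\|\mathbf X_{(m)}\|^21(\|\mathbf X_{(m)}\|>r)\le C/r^2$.

### B Two lemmas

We use three standard facts; see Ledoux and Talagrand (1991) and Boucheron et al. (2013). Let $g_i$ be independent standard normal variables, independent of the data.

(G1) For independent processes $F_i$, we have $\mathrm E\sup_t|\sum_i\{F_i(t)-\mathrm EF_i(t)\}|\le\sqrt{2\pi}\,\mathrm E\sup_t|\sum_ig_iF_i(t)|$.

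(G2) If two centered Gaussian processes satisfy $\mathrm E(X_t-X_s)^2\le\mathrm E(X'_t-X'_s)^2$ for all $s,t$, then $\mathrm E\sup X_t\le\mathrm E\sup X'_t$. Also, $\mathrm E\sup|X_t|\le\mathrm E|X_{s}|+2\mathrm E\sup X_t$ for any fixed $s$.

(G3) If $\Phi_1,\dots,\Phi_N$ are $\sigma$-Lipschitz functions of a standard normal vector, then $\mathrm E\max_a\Phi_a\le\max_a\mathrm E\Phi_a+\sigma(2\log N)^{1/2}$.

We also use $e^{\lambda x}\le1+\lambda x+e^\lambda x^2$ for $x\in[0,1]$ and $\lambda>0$. For any function $x(z)$ with values in $[0,1]$, it gives
$$\mathrm E\exp(\lambda nP_nx)\le\exp(\lambda nPx+e^\lambda nPx^2).\tag{B.1}$$
For $M$ such functions, Jensen's inequality then yields
$$\mathrm E\max_mnP_nx_m\le\lambda^{-1}\Big\{\log M+\max_m(\lambda nPx_m+e^\lambda nPx_m^2)\Big\}.\tag{B.2}$$

Define the average loss of the training-sample fits by
$$\bar L(\mathbf w)=\frac1K\sum_k\Big\|\sum_mw_m\mu_m(\cdot,\widehat{\boldsymbol\theta}_m^{[-k]})-\mu\Big\|_2^2.$$
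For $D,\delta\ge0$, call an array $(\boldsymbol\theta_{m,k})$ *$(D,\delta)$-admissible* if $\boldsymbol\theta_{m,k}\in\Theta_m$ and, for each $m$, some $\boldsymbol\theta_m\in\Theta_m$ satisfies
$$\sum_k(\|\boldsymbol\theta_{m,k}-\boldsymbol\theta_m\|-\delta)_+\le D.$$

**Lemma 1.** *Let Assumption 1 hold and $M\le n^4$. For any nonrandom $\mathbf w^0\in\mathcal W$, there is a random variable $U\ge0$ with*
$$\mathrm EU\le C\{\rho_n+\delta(K/n)^{1/2}\}$$
*such that $\bar L(\widehat{\mathbf w})\le\bar L(\mathbf w^0)+U$ whenever $(\widehat{\boldsymbol\theta}_m^{[-k]})$ is $(D,\delta)$-admissible. The constant $C$ depends only on $B$ and $D$.*

**Proof.** *Step 1: truncation.* Put $r=M^{1/4}$ and $T=(n/r)^{1/4}$, so that
$$T^{-2}=T^2r/n=\rho_n.$$
Let $\underline V_m=V_m1(V_m\le T)$, $\overline V_m=V_m1(V_m>T)$ and $\overline V_{\mathbf w}=\sum_mw_m\overline V_m$. Then $T\overline V_m\le\overline V_m^2$ and $P\overline V_m^2\le B^4\rho_n$.

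Given $\mathbf w$ and an admissible array, define
$$e_k=\sum_mw_m\{y-\mu_m(\mathbf x,\boldsymbol\theta_{m,k})\},$$
$$b_{m,k}=\{y-\mu_m(\mathbf x,\boldsymbol\theta_{m,k})\}1(V_m\le T),\qquad b_k=\sum_mw_mb_{m,k}.$$
Since $|b_k|\le T$ and $|e_k-b_k|\le\overline V_{\mathbf w}$,
$$|e_k^2-b_k^2|\le3\sum_mw_m\overline V_m^2,\qquad e_k^2\ge b_k^2-2\min(T^2,T\overline V_{\mathbf w}).$$
The second inequality combines $e_k^2\ge b_k^2-2T\overline V_{\mathbf w}$ with $e_k^2\ge0$. Let
$$\Gamma=\sup_{\mathcal W}P_n\min(T^2,T\overline V_{\mathbf w}),\qquad\Delta=\max_{m,m'}\sup\Big|\frac1K\sum_k(P_k-P)b_{m,k}b_{m',k}\Big|,$$
where the last supremum is over admissible arrays. For all weights and all admissible arrays, we obtain
$$\frac1K\sum_k(P-P_k)e_k^2\le3B^4\rho_n+\Delta+2\Gamma,\tag{B.3}$$
$$\frac1K\sum_k(P_k-P)e_k^2\le\Delta+3(P_n+P)\sum_mw_m\overline V_m^2.\tag{B.4}$$

At the fitted array, $K^{-1}\sum_kP_ke_k^2=CV_K(\mathbf w)$ and $K^{-1}\sum_kPe_k^2=P\varepsilon^2+\bar L(\mathbf w)$. Apply (B.3) at $\widehat{\mathbf w}$ and (B.4) at $\mathbf w^0$, and let $U$ be the sum of the right sides. Since $CV_K(\widehat{\mathbf w})\le CV_K(\mathbf w^0)$, we get $\bar L(\widehat{\mathbf w})\le\bar L(\mathbf w^0)+U$. The last term of (B.4) has mean at most $6B^4\rho_n$ at $\mathbf w^0$. It remains to bound $\mathrm E\Gamma$ and $\mathrm E\Delta$.

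*Step 2: the large values.* Let $x_m=\overline V_m1(V_m\le rT)/(rT)$, which lies in $[0,1]$. Separating the observations at which some $V_m$ exceeds $rT$ gives
$$\Gamma\le T^2P_n\Big(\max_mV_m>rT\Big)+\rho_n\max_mnP_nx_m.$$
The first term has mean at most $T^2MB^4/(rT)^4=B^4\rho_n$. For the second,
$$nPx_m\le\frac{nP\overline V_m^2}{rT^2}\le B^4,\qquad nPx_m^2\le\frac{nP\overline V_m^2}{r^2T^2}\le\frac{B^4}r.$$
With $\lambda=1+\log r$, (B.2) gives $\mathrm E\max_mnP_nx_m\le4+4B^4$. Hence $\mathrm E\Gamma\le C\rho_n$.

*Step 3: the truncated part.* Let $v=\max_mP_n\underline V_m^4$. Applying (B.2) to $\underline V_m^4/T^4$ with $\lambda=1$ gives
$$\mathrm Ev\le(\log M)/r+4B^4\le C.$$

Fix $(m,m')$ and condition on the data. Write $t_k=(\boldsymbol\theta_{m,k},\boldsymbol\theta_{m',k})$ and $t=(t_1,\dots,t_K)$. For $i\in I_k$, put
$$F_i(t)=b_{m,k}(Z_i)b_{m',k}(Z_i),\qquad u_i=\underline V_m(Z_i)\underline V_{m'}(Z_i).$$
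Then $|F_i(t)|\le u_i$, $|F_i(t)-F_i(t')|\le2u_i\|t_k-t_k'\|$ and $\sum_iu_i^2\le nv$.

Let $\mathbf G_k=\sum_{i\in I_k}u_i\mathbf g_i$, where the $\mathbf g_i$ are independent standard normal vectors of dimension $p_m+p_{m'}$. Fix $t^0\in\Theta_m\times\Theta_{m'}$. The increments of $\sum_ig_iF_i(t)$ have variances no larger than those of $2\sum_k\mathbf G_k^\top(t_k-t^0)$. Admissibility gives
$$\sum_k\mathbf G_k^\top(t_k-t^0)\le2B\Big\|\sum_k\mathbf G_k\Big\|+2D\max_k\|\mathbf G_k\|+2\delta\sum_k\|\mathbf G_k\|.$$
Write $\mathrm E_g$ for expectation over the normal variables. We have $\mathrm E_g\|\sum_k\mathbf G_k\|^2=\sum_k\mathrm E_g\|\mathbf G_k\|^2\le2Bnv$. By (G2) and the Cauchy–Schwarz inequality,
$$\mathrm E_g\sup_t\Big|\sum_ig_iF_i(t)\Big|\le C(1+\delta K^{1/2})(nv)^{1/2}.$$
This supremum is an $(nv)^{1/2}$-Lipschitz function of $(g_i)$. Apply (G3) to the $M^2$ pairs, take expectations over the data, and use (G1). The result is
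$$\mathrm E\Delta\le Cn^{-1/2}\{(1+\log M)^{1/2}+\delta K^{1/2}\}.$$
Since $1+\log M\le4M^{1/4}$, the lemma follows. □

The next lemma shows that the total movement of each estimator across folds stays bounded, uniformly over as many as $n^4$ models. Let
$$\Sigma=\max_m\sum_k\|\widehat{\boldsymbol\theta}_m^{[-k]}-\widehat{\boldsymbol\theta}_m\|.$$

**Lemma 2.** *Let Assumptions 1 and 2 hold and $M\le n^4$. Then, for each $m$ and $k$,*
$$\mathrm E\|\widehat{\boldsymbol\theta}_m-\boldsymbol\theta_m^*\|^2+\mathrm E\|\widehat{\boldsymbol\theta}_m^{[-k]}-\boldsymbol\theta_m^*\|^2\le C/n.\tag{B.5}$$
*Moreover, there is an event $\mathcal G$ with $\Pr(\mathcal G^c)\le C/n$ such that*
$$\Sigma\le C\ \text{ on }\mathcal G,\qquad\mathrm E(\Sigma^21_{\mathcal G})\le C(K+M)/n.\tag{B.6}$$
*The constant $C$ depends only on $B$.*

**Proof.** Let $\Lambda_m=\sum_i\min\{1,S_m(Z_i)/n\}$. Define $\mathcal G$ as the event that, for all $m$ and all $Q\in\{P_n,P_{-1},\dots,P_{-K}\}$,
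$$\lambda_{\min}(Q\boldsymbol\Omega_m)\ge1/(2B),\qquad\Lambda_m\le B+5.$$
By Hoeffding's inequality for the matrix entries, the first requirement fails with probability at most $Cn^5e^{-n/C}$. By (B.1) with $\lambda=\log n$, we have $\mathrm En^{\Lambda_m}\le n^Be^{B^2}$. The second requirement thus fails with probability at most $Me^{B^2}n^{-5}$. Hence $\Pr(\mathcal G^c)\le C/n$.

Suppose that $\boldsymbol\theta_1$ and $\boldsymbol\theta_2$ minimize over $\Theta_m$ two convex functions with gradients $\mathbf h_1=Q\boldsymbol\psi_m$ and $\mathbf h_2$, where $Q$ is one of the distributions above. On $\mathcal G$, Assumption 2(ii) and the two first-order conditions give
$$\frac{\|\boldsymbol\theta_2-\boldsymbol\theta_1\|^2}{2B}\le\{\mathbf h_1(\boldsymbol\theta_2)-\mathbf h_1(\boldsymbol\theta_1)\}^\top(\boldsymbol\theta_2-\boldsymbol\theta_1)\le\{\mathbf h_1(\boldsymbol\theta_2)-\mathbf h_2(\boldsymbol\theta_2)\}^\top(\boldsymbol\theta_2-\boldsymbol\theta_1).$$
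Therefore
$$\|\boldsymbol\theta_1-\boldsymbol\theta_2\|\le2B\|\mathbf h_1(\boldsymbol\theta_2)-\mathbf h_2(\boldsymbol\theta_2)\|.\tag{B.7}$$
We apply (B.7) three times.

First, take $\mathbf h_2=P\boldsymbol\psi_m$, and put $\boldsymbol\zeta_m=\boldsymbol\psi_m(\cdot,\boldsymbol\theta_m^*)-P\boldsymbol\psi_m(\cdot,\boldsymbol\theta_m^*)$. The estimator based on $Q$ is within $2B\|Q\boldsymbol\zeta_m\|$ of $\boldsymbol\theta_m^*$ on $\mathcal G$, and it is always within $B$. Since $P\|\boldsymbol\zeta_m\|^2\le B^2$, this proves (B.5).

Second, take $\mathbf h_1=P_{-k}\boldsymbol\psi_m$ and $\mathbf h_2=K(K-1)^{-1}P_n\boldsymbol\psi_m$. Their difference is $-(K-1)^{-1}P_k\boldsymbol\psi_m$, so on $\mathcal G$,
$$\|\widehat{\boldsymbol\theta}_m^{[-k]}-\widehat{\boldsymbol\theta}_m\|\le\min\Big\{B,\frac{4B}n\sum_{i\in I_k}S_m(Z_i)\Big\}\le4B\sum_{i\in I_k}\min\{1,S_m(Z_i)/n\}.$$
Summing over $k$ gives $\Sigma\le4B(B+5)$.

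Third, take $\mathbf h_1=P_{-k}\boldsymbol\psi_m$ and $\mathbf h_2=P_n\boldsymbol\psi_m$. Their difference is $(K-1)^{-1}(P_n-P_k)\boldsymbol\psi_m$. With $J_m=K^{-1}\sum_k\|P_k\boldsymbol\zeta_m\|$, Assumption 2(i) gives, on $\mathcal G$,
$$\sum_k\|\widehat{\boldsymbol\theta}_m^{[-k]}-\widehat{\boldsymbol\theta}_m\|\le8B\{J_m+\|\widehat{\boldsymbol\theta}_m-\boldsymbol\theta_m^*\|P_nS_m\}\le C\{J_m+|(P_n-P)S_m|\}.$$
The last step uses $\|\widehat{\boldsymbol\theta}_m-\boldsymbol\theta_m^*\|\le\min(B,2BJ_m)$. We have $(\mathrm EJ_m)^2\le B^2K/n$ and $\operatorname{var}(P_nS_m)\le B^2/n$. By independence of the folds, $\operatorname{var}(J_m)\le B^2/n$. Bounding the largest squared deviation from the mean by the sum over $m$ proves the second part of (B.6). □

### C Proofs of the theorems

Let $\mathbf w^*$ minimize $R^*$. Under Assumption 1, every prediction with parameters in the sets $\Theta_m$ has loss at most $B^2$, and
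$$\Big\|\sum_mw_m\{\mu_m(\cdot,\boldsymbol\theta_m)-\mu_m(\cdot,\boldsymbol\theta_m')\}\Big\|_2\le B\sum_mw_m\|\boldsymbol\theta_m-\boldsymbol\theta_m'\|.\tag{C.1}$$

**Proof of Theorem 1:** If $M>n^4$, then $\rho_n>1$ and the claim follows from $\mathcal R_n\le B^2$. Assume $M\le n^4$. By (C.1) and (B.5),
$$\sup_{\mathcal W}|R-R^*|+\sup_{\mathcal W}|\mathrm E\bar L-R^*|\le Cn^{-1/2}\le C\rho_n.\tag{C.2}$$

On $\mathcal G$, the fitted array is $(C,0)$-admissible by Lemma 2. Compare the full-sample fit with each training-sample fit by (C.1), average over $k$, and apply Lemma 1 with $\mathbf w^0=\mathbf w^*$. On $\mathcal G$, this gives
$$L(\widehat{\mathbf w})^{1/2}\le\bar L(\widehat{\mathbf w})^{1/2}+B\Sigma/K\le\{\bar L(\mathbf w^*)+U\}^{1/2}+B\Sigma/K.$$
The two bounds in (B.6) imply $\mathrm E(\Sigma^21_{\mathcal G})/K^2\le C(\kappa_n+1/n)$. By Minkowski's inequality and $\Pr(\mathcal G^c)\le C/n$,
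$$\mathcal R_n\le\big\{(\xi_n+C\rho_n)^{1/2}+C(\kappa_n+1/n)^{1/2}\big\}^2+C/n\le\xi_n+C\{\rho_n+\kappa_n+(\xi_n\kappa_n)^{1/2}\}.\tag{C.3}$$
The last step uses $\xi_n\le B^2$ and $n^{-1/2}\le\rho_n$. Finally, $\xi_n\le\inf_{\mathcal W}R+C\rho_n$ by (C.2). □

**Proof of Corollary 1:** Part (i) follows from (C.2) and (C.3).

For the other parts, (B.5) gives $\mathrm E\max_m\|\widehat{\boldsymbol\theta}_m-\boldsymbol\theta_m^*\|^2\le CM/n$. By (C.1),
$$\mathrm E\sup_{\mathcal W}|L^{1/2}-R^{*1/2}|^2\le CM/n.\tag{C.4}$$
In (ii), we have $\kappa_n\le M/n$ and $R^*(\widehat{\mathbf w})\ge\xi_n$. Thus (C.3) and (C.4) imply $\mathrm E|R^*(\widehat{\mathbf w})/\xi_n-1|\to0$. The three conclusions follow from (C.2) and (C.4).

In (iii), $\xi_n=0$, so (C.3) and (C.4) give $\mathrm ER^*(\widehat{\mathbf w})\le C(\rho_n+M/n)$. As in ZL, rescaling the weights outside $\mathcal D$ shows that $R^*(\mathbf w)\ge(1-\sum_{m\in\mathcal D}w_m)^2\xi_n'$. This proves the claim. □

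**Proof of Theorem 2:** Partition the predictor space into sets $\mathcal X_1,\dots,\mathcal X_5$ of probability $1/5$, and put $\chi_l=\sqrt5\,1_{\mathcal X_l}$. Each candidate will be a normal model with variance one and mean $\mu+g$, so it suffices to specify $g$. Let $s=\min(\xi_n,\kappa_n)$. We choose between two constructions for each $n$, and take limits along the corresponding values of $n$.

*Case 1: $s\le\rho_n$.* Here $\min(\xi_n,\rho_n+\kappa_n)\le2\min(1,\rho_n)$. We use models with one-point parameter sets, so $L=R=R^*$. Put
$$N=M-1,\qquad\alpha=\frac{\min(1,M^{1/4}/n)}{32(1+\|\varepsilon\|_4)},\qquad T=\alpha^{-1/4},\qquad H=\frac{TN^{1/4}}2.$$
Choose $A\subset\mathcal X_1$ of probability $\alpha$, and divide it into cells $A_1,\dots,A_N$ of equal probability. Let
$$\nu=\alpha(T-H/N)^2\ge\alpha^{1/2}/4,\qquad\lambda=[1+\min\{1,\nu/(2\xi_n)\}]^{1/2}.$$
For $\gamma>0$, define
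$$g_m=T1_A-H1_{A_m}+\gamma\chi_2\quad(m\le N),\qquad g_M=\lambda\gamma\chi_2.$$
With $W=1-w_M$, Jensen's inequality on $A$ gives
$$R(\mathbf w)\ge\nu W^2+\gamma^2\{\lambda-(\lambda-1)W\}^2.$$
The minimum of $R$ is continuous in $\gamma$ and lies in $[\gamma^2,\lambda^2\gamma^2]$. Choose $\gamma$ so that it equals $\xi_n$. Then $\gamma\le1$ and $\gamma^2\ge\xi_n/\lambda^2\ge\xi_n-\nu/2$. Consequently,
$$W=1\quad\text{implies}\quad R(\mathbf w)\ge\xi_n+\nu/2.\tag{C.5}$$
The norms $\|g_m\|_4$ are bounded by an absolute constant. Regarding the densities as constant in $\boldsymbol\theta$, we see that Assumptions 1 and 2 hold.

Consider the event that $\mathcal X_2$ contains an observation and
$$\sum_i(T+|\varepsilon_i|)1_A(\mathbf X_i)\le H,\qquad P_n\varepsilon\chi_2\le0.\tag{C.6}$$
By Hölder's inequality, the first sum has mean at most $n\alpha T(1+\|\varepsilon\|_4)\le H/8$. By the central limit theorem, the second inequality has limiting probability at least $1/2$. The event therefore has probability at least $1/4$ for large $n$.

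We show that on this event every minimizer of $CV_K$ has $W=1$. On $\mathcal X_2$, the function $\sum_mw_mg_m$ is a positive constant that strictly decreases in $W$, while the average of the $\varepsilon_i$ there is nonpositive. The contribution of $\mathcal X_2$ to $CV_K$ is thus minimized exactly when $W=1$.

On a cell $A_m$, the same function equals $TW-Hw_m\le T$. If the cell is occupied and its errors have average $\bar\varepsilon_m$, the best value not exceeding $T$ is $\min(T,\bar\varepsilon_m)$. Set $w_m=(T-\bar\varepsilon_m)_+/H$ for the occupied cells. By (C.6), these weights sum to at most one, and at most $H/T<N$ cells are occupied. Put the remaining weight on a model whose cell is empty.

The resulting vector has $W=1$ and minimizes the contributions of $\mathcal X_2$ and of every cell simultaneously. The other observations do not involve $\mathbf w$. Hence every minimizer has $W=1$. Both claims now follow from (C.5), because $R\ge\xi_n$ everywhere and $\nu$ is at least a constant multiple of $\min(1,\rho_n)$.

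*Case 2: $s>\rho_n$.* Here $\min(\xi_n,\rho_n+\kappa_n)\le2s$. The inequalities $\kappa_n\ge s>\rho_n$ also imply
$$s>n^{-1/2},\qquad K<n^{1/4},\qquad M>n^{4/7}.$$

*The models.* Put $N=\lfloor(M-1)/2\rfloor$ and
$$h=\frac{K\sqrt s}4,\qquad\tau=\frac h{K-1},\qquad b=\frac{\tau}{2(2+h+\tau)},\qquad a=b+h+\frac\tau2,$$
$$H=(nh)^{1/2},\qquad\gamma=(\xi_n-b^2/2)^{1/2}.$$
Then $\tau\le h\le\min(1,M/n)^{1/2}/4$ and $\sqrt s/20\le b\le\sqrt s/8$. In particular, $b>n^{-1/4}/20$.

Choose $A\subset\mathcal X_1$ of probability $1/n$, and divide it into $N$ cells $A_j$ of equal probability. For each cell, take the two models
$$g_{j,\pm}(\theta)=(\theta-b)\chi_2\pm\{(\theta+a)\chi_3+(\theta-1)H1_{A_j}\}+\gamma\chi_5,\qquad\theta\in[0,1].$$
The remaining one or two models have the fixed function $g_0=b\chi_4+\gamma\chi_5$.

The paired models are linear in $\theta$, and $H^4P(A_j)=nh^2/N\le1$. Thus Assumptions 1 and 2 hold, with $\Omega=\chi_2^2$ for these models. Half the derivative of $\|g_{j,\pm}(\theta)\|_2^2$ at zero is $a-b-h/N>0$, so $\theta^*=0$. If $W$ denotes the total weight on the paired models, then
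$$R^*(\mathbf w)\ge\gamma^2+b^2\{W^2+(1-W)^2\}=\xi_n+2b^2(W-1/2)^2.\tag{C.7}$$
Equality holds when the two members of each pair have equal weights. Hence $\inf_{\mathcal W}R^*=\xi_n$.

*The estimators.* For a fixed $u\in L_2(P)$, we have $\mathrm E\sum_k\{(P_k-P)u/K\}^2\le Pu^2/n$. It follows that $(Q-P)u=O_p(n^{-1/2})=o_p(b)$, uniformly over $Q\in\{P_n,P_{-1},\dots,P_{-K}\}$. In addition,
$$n^{-1/2}\sum_i|\varepsilon_i|1_A(\mathbf X_i)=o_p(b),\tag{C.8}$$
because the left side has mean at most $n^{-1/4}\|\varepsilon1_A\|_4=o(n^{-1/4})$.

Since $H\le n^{1/2}$, half the derivative of the fitting criterion $Q\{\varepsilon-g_{j,\pm}(\theta)\}^2$ is therefore
$$2\theta+h+\tau/2-(1-\theta)H^2Q(A_j)+o_p(b),\tag{C.9}$$
uniformly in $\theta$, $j$, the sign and $Q$. With probability at least $1-1/N$, no cell contains two observations. There are then three possibilities.

- If the sample contains no point of $A_j$, then $H^2Q(A_j)=0$.
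- If it is the full sample and contains one such point, then $H^2Q(A_j)=h$.
- If it is a training sample and contains one such point, then $H^2Q(A_j)=h+\tau$.

In the first two cases, (C.9) is at least $\tau/2-o_p(b)$ at zero. All these estimators thus equal zero with probability tending to one. In the third case, (C.9) equals $(2+h+\tau)(\theta-b)+o_p(b)$, so the estimator is $b+o_p(b)$ uniformly. In particular,
$$\Pr(L=R^*\text{ on all of }\mathcal W)\to1.\tag{C.10}$$

*The weights.* Let $\mathcal E$ be the event that exactly one observation falls in $A$, so that $\Pr(\mathcal E)\to1/e$. Work on $\mathcal E$, and suppose that this observation lies in cell $j$ and fold $k_0$.

Let $\mathbf v_{\mathbf w}\in\mathbb R^n$ be the vector of averaged out-of-fold predictions minus $(\mu+\gamma\chi_5)(\mathbf X_i)$. It lies in the span of the indicator of that observation and the indicators of the $3K$ groups $\{i\in I_k:\mathbf X_i\in\mathcal X_l\}$, $l=2,3,4$. Let $\mathbf e$ be the projection of $(\varepsilon_1,\dots,\varepsilon_n)$ on this span, and write $\|\cdot\|_n^2=\|\cdot\|^2/n$. Up to a term free of $\mathbf w$,
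$$CV_K(\mathbf w)=\|\mathbf v_{\mathbf w}-\mathbf e\|_n^2.$$

By Hoeffding's inequality and $K<n^{1/4}$, all the groups have size $\{1+o_p(1)\}n/(5K)$. The sum of the errors in a group has second moment at most $nP\varepsilon^2/K$. Together with (C.8), this gives $\|\mathbf e\|_n^2=O_p(K/n)+o_p(b^2)=o_p(b^2)$. Hence
$$\|\mathbf v_{\widehat{\mathbf w}}\|_n\le\inf_{\mathcal W}\|\mathbf v_{\mathbf w}\|_n+o_p(b).\tag{C.11}$$

With probability tending to one, all estimators that omit fold $k_0$ are zero. Counting only $\mathcal X_2$ in that fold and $\mathcal X_4$ in all folds, we obtain, uniformly in $\mathbf w$,
$$\|\mathbf v_{\mathbf w}\|_n^2\ge b^2\{W^2/K+(1-W)^2\}-o_p(b^2).$$
This bound is attained up to $o_p(b^2)$ by giving weight $W/2$ to each of $g_{j,+}$ and $g_{j,-}$. Indeed, their estimators are $b+o_p(b)$ in the other folds, and their signed terms cancel up to $o_p(b)$. Now
$$\frac{W^2}K+(1-W)^2=\frac1{K+1}+\Big(1+\frac1K\Big)\Big(W-\frac K{K+1}\Big)^2.$$
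Thus (C.11) forces $\widehat W=K/(K+1)+o_p(1)\ge2/3-o_p(1)$. By (C.7),
$$\Pr\{R^*(\widehat{\mathbf w})\ge\xi_n+b^2/20\}\ge1/e-o(1).\tag{C.12}$$

*The risks.* We always have $L\ge\gamma^2=\xi_n-b^2/2$ and $R^*\ge\xi_n$. Therefore (C.10) and (C.12) give
$$\mathcal R_n\ge\xi_n+b^2/(20e)-o(b^2).\tag{C.13}$$

It remains to compare $R$ with $R^*$. The cell of a given paired model is occupied with probability at most $1/N$. If it is empty, the full-sample estimator can be nonzero only if
$$P_n\{a\chi_3^2-b\chi_2^2-\varepsilon(\chi_2\pm\chi_3)\}<0.$$
The summands have bounded fourth moments and mean $a-b\ge h>n^{-1/4}/2$. By Markov's inequality for the fourth central moment, this has probability at most $C/(n^2h^4)\le C/n$. Hence (C.1) gives
$$\sup_{\mathcal W}|R-R^*|\le C(1/N+1/n)=O(n^{-4/7})=o(b^2).$$
Since $b^2\ge s/400$ and $1/e>1/4$, the two claims follow from (C.12) and (C.13). □

**Proof of Theorem 3:** Since $\rho_n=o(\xi_n)$ and $\xi_n\le B^2$, we have $M\le n^4$ for large $n$. Given $\eta>0$, choose a constant $c_\eta$ such that, for large $n$, all estimators are within $c_\eta\delta_n$ of their limits with probability at least $1-\eta$.

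On this event, the fitted array is $(0,2c_\eta\delta_n)$-admissible for large $n$. By (C.1), $\sup_{\mathcal W}|\bar L^{1/2}-R^{*1/2}|\le Bc_\eta\delta_n$. Lemma 1 gives
$$R^*(\widehat{\mathbf w})^{1/2}\le\xi_n^{1/2}+2Bc_\eta\delta_n+U^{1/2},\qquad\mathrm EU=o(\xi_n).$$
As $\eta$ is arbitrary, $R^*(\widehat{\mathbf w})/\xi_n\to1$ in probability.

To pass to $R$, let $\mathbf w_n$ be any nonrandom sequence, and put
$$d=\max_m\|\mu_m(\cdot,\widehat{\boldsymbol\theta}_m)-\mu_m(\cdot,\boldsymbol\theta_m^*)\|_2=o_p(\xi_n^{1/2}).$$
Given the sample, $|N_n(\mathbf w_n)|$ has mean at most $d^2+2dR^*(\mathbf w_n)^{1/2}$. Hence $N_n(\mathbf w_n)/R^*(\mathbf w_n)\to0$ in probability. This ratio is uniformly integrable by Assumption 3, so its expectation tends to zero. Thus $\sup_{\mathcal W}|R/R^*-1|\to0$, and (1.1) follows. □

**Proof of Proposition 1:** Let $e_m=y-\mu_m(\mathbf x,\boldsymbol\theta_m^*)$, $e_{\mathbf w}=\sum_mw_me_m$ and $\phi(u)=\min(u^2,T^2)$ for a fixed $T$. The variables $e_m^2$ are uniformly integrable over $m$ and $n$. By convexity of $(u^2-T^2)_+$,
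$$0\le P\{e_{\mathbf w}^2-\phi(e_{\mathbf w})\}\le\eta_T:=\sup_{n,m}P(e_m^2-T^2)_+,$$
and $\eta_T\to0$ as $T\to\infty$.

The function $\phi$ is $2T$-Lipschitz and vanishes at zero. By the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), composition with $\phi$ increases an expected Rademacher supremum by a factor of at most $4T$. After symmetrization with independent signs $\sigma_i$,
$$\mathrm E\sup_{\mathcal W}|(P_n-P)\phi(e_{\mathbf w})|\le8T\,\mathrm E\max_m\Big|\frac1n\sum_i\sigma_ie_m(Z_i)\Big|\le CT(M/n)^{1/2}\to0.$$
Chebyshev's inequality and $M=o(n)$ give $\max_mP_nD_m=O_p(1)$. Hence, uniformly in $\mathbf w$,
$$CV_K(\mathbf w)\ge P_n\phi(e_{\mathbf w})-O_p(T\delta_n)\ge Pe_{\mathbf w}^2-\eta_T-o_p(1).$$

At $\mathbf w^*$, the same truncation gives $(P_n-P)e_{\mathbf w^*}^2=o_p(1)$. Also, $P_n(\sum_mw_m^*D_m)^2=O_p(1)$, so $CV_K(\mathbf w^*)=Pe_{\mathbf w^*}^2+o_p(1)$. Since $Pe_{\mathbf w}^2=P\varepsilon^2+R^*(\mathbf w)$ and $T$ is arbitrary, $R^*(\widehat{\mathbf w})=\xi_n+o_p(1)$. The last paragraph of the proof of Theorem 3 now gives (1.1). □
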